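\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cov}{coverage}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Comparisons Create Overconfidence:\\ Deriving the Perception Tunnel from Pairwise Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large language models (LLMs) give confidence intervals whose coverage is low and barely responds to the requested level. The perception-tunnel theory explains this by assuming that a model sees only a random window of its own belief. We prove that training on pairwise comparisons forces a tunnel, even when the belief is correct and the judge applies the proper Winkler score to the true answer. For every continuous belief, every equilibrium of such training is random and has coverage at most $1/2$, and its coverage tends to exactly $1/2$ as the nominal level tends to one. Its intervals stay in a window that does not grow with the nominal level, and changing the belief outside this window leaves the equilibria unchanged. Even a scenario of probability $49\%$ is never covered if it is far enough away. Consequently, no label-free procedure can guarantee coverage above $1/2$, however many queries it makes. Finally, we show that a simple randomization of the judge restores nominal coverage on every question.
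\end{abstract}

\section{Introduction}

Large language models (LLMs) are increasingly asked to put error bars on their numerical estimates, and the error bars are too narrow. On the FermiEval benchmark, \citet{epstein2025} measured about $65\%$ coverage for nominal $99\%$ intervals. They also found that raising the nominal level hardly raises the coverage. Their \emph{perception-tunnel} theory accounts for this by postulating that each query sees a uniformly random quantile window of the model's belief. Under that postulate, they showed that repeated queries recover the true tail quantiles without any labels. Two questions remain. Why should a model have a tunnel? And if it has one, can the tails really be recovered from its answers?

We answer both questions for models trained to equilibrium on \textbf{pairwise comparisons}. A proper interval score obtains $99\%$ coverage by making a miss far more costly than extra width. A comparison records only which interval scored better, so it discards that difference in cost. We show that this alone produces random windows, a coverage plateau and a hard truncation of the belief. The resulting tunnel differs from the postulated one in an important respect: it does not reach the far tails at any nominal level, so repeated queries cannot recover them.

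\paragraph{Contributions.}
(1) A coverage plateau at exactly $1/2$ for every continuous belief (Theorem~\ref{plateau});
(2) a randomized judge that moves the plateau to any desired level (Theorem~\ref{judge});
(3) our main result, a tunnel that is uniform over all nominal levels and outside which the belief has no effect (Theorem~\ref{tunnel});
(4) a proof that the best worst-case coverage of any label-free repair is exactly $1/2$ (Theorem~\ref{minority} and Corollary~\ref{labelfree}).

\section{Method}

This section defines the training model and the two kinds of repair that we study. All proofs are in Appendix~\ref{proofs}.

\subsection{Pairwise Training with an Interval Score}

\paragraph{Beliefs and answers.}
Fix a question. The model's \emph{belief} is a continuous distribution function $F$ on $\mathbb R$, which we identify with its measure. The belief is correct: the ground truth is $Y\sim F$. An \emph{answer} is a bounded closed interval $x=[L,U]$. A \emph{policy} $\pi$ is a Borel probability measure on answers. Throughout, $X,X'\sim\pi$ and $Y\sim F$ are independent, and $\cov(\pi)=\Pr\{Y\in X\}$.

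\paragraph{Comparisons.}
At nominal level $1-\alpha$, where $\alpha\in(0,1)$, the Winkler score is
\[
W_\alpha(x,y)=(U-L)+\frac2\alpha\dist(y,x).
\]
The true equal-tailed interval minimizes its expectation \citep{winkler1972,gneiting2007}. The judge sees two answers and the ground truth, and prefers the answer with the lower score. The expected margin of $x$ over $x'$ is
\[
K(x,x')=\E\,\sgn\bigl(W_\alpha(x',Y)-W_\alpha(x,Y)\bigr).
\]
We extend $K$ to policies by averaging.

\paragraph{Equilibrium policies.}
A policy $\pi$ is an \emph{$\eta$-equilibrium} if $K(x,\pi)\le\eta$ for every answer $x$. It is an \emph{equilibrium} if this holds with $\eta=0$. Equilibria are the maximal lotteries of \citet{fishburn1984}, and they are the target of unregularized Nash learning and self-play preference optimization \citep{munos2024,swamy2024}. Since $K(\pi,\pi)=0$, the time average of any self-play run with average regret $\eta$ is an $\eta$-equilibrium. The quantity $K(x,\pi)$ is also the expected advantage of $x$ in Group Relative Policy Optimization (GRPO) with groups of two \citep{shao2024}.

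\subsection{Two Kinds of Repair}

\paragraph{Label-free post-processing.}
A \emph{trained model} for $F$ is a family $(\pi_\alpha)_{0<\alpha<1}$ containing one equilibrium for each level. A \emph{label-free procedure} receives this family and returns a bounded interval, possibly at random. This includes every method that queries the model repeatedly at adaptively chosen levels and then pools or widens the answers.

\paragraph{Randomized judging.}
For $\beta\in[1/2,1)$, the \emph{$\beta$-judge} acts as follows. If at least one interval misses $Y$, it prefers the one closer to $Y$. If both cover $Y$, it prefers the narrower with probability $1/(2\beta)$ and the wider otherwise. Equal distances in the first case, and equal widths in the second, are ties. Margins and equilibria are defined as before. We use the Winkler judge unless the $\beta$-judge is named.

\section{Literature Review}

\citet{epstein2025} documented the coverage plateau and introduced the tunnel as an assumption. \citet{qin2026} found undercoverage in eleven more recent models and suggested using an interval score as a training reward. Other work traces miscalibration to the training objective. \citet{bereket2025} and \citet{ye2026} show that the normalization in GRPO distorts probability forecasts, and \citet{shi2026} show a distortion under Bradley--Terry training. \citet{liu2025} characterize when Nash learning gives a mixed policy. These analyses do not give coverage laws for intervals or determine which parts of a belief survive training.

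That competition distorts proper scores is well known \citep{lichtendahl2007,monroe2024}, as is the idea of correcting it by randomizing the winner \citep{witkowski2023}. The link between pairwise closeness and the median goes back to \citet{pitman1937}. Distortion need not destroy information: in the large contests of \citet{frongillo2026}, individual reports are extreme, but their distribution approximates the true one. In our game the entire distribution of reports is independent of the far tails.

Two standard steps below come from spatial voting theory. The existence proof uses symmetric perturbations to resolve ties, in the spirit of \citet{duggan2007}, and the removal of dominated answers parallels \citet{banks2002}. To our knowledge, the plateau, the tunnel and the impossibility of label-free repair are new.

\section{Results}

\paragraph{Scale of the belief.}
Let $m$ be a median of $F$. Let $D>0$ satisfy
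\begin{equation}\label{scale}
F(m-D)\le0.005,\qquad F(m+D)\ge0.995,
\end{equation}
so that $[m-D,m+D]$ contains a true equal-tailed $99\%$ interval. Write $\omega(t)=\sup_y\,(F(y+t)-F(y))$. Continuity of $F$ gives $\omega(t)\to0$ as $t\to0$.

\subsection{The Coverage Plateau}

\begin{theorem}\label{plateau}
(Coverage Plateau) For every continuous $F$ and every $\alpha\in(0,1)$, an equilibrium exists. Every equilibrium $\pi$ is atomless and satisfies
\[
\frac12-2\,\omega\!\left(\frac{3\alpha D}{1-\alpha}\right)\le\cov(\pi)\le\frac12 .
\]
Every $\eta$-equilibrium has coverage at most $\frac12+2\sqrt\eta$.
\end{theorem}

The calibration curve therefore flattens at the same height for every belief. The ceiling has a short explanation. A narrow interval beats a wider one whenever it covers the truth. If coverage exceeded $1/2$, the policy would gain by dropping its widest answers. Conversely, when $\alpha$ is small, a very wide interval beats almost every answer that misses, so coverage cannot fall much below $1/2$.

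\subsection{Moving the Plateau}

\begin{theorem}\label{judge}
(Calibration by Randomized Judging) Let $F$ be continuous and $\beta\in[1/2,1)$. Under the $\beta$-judge, every $\eta$-equilibrium satisfies
\[
\beta(1-\eta)\le\cov(\pi)\le\beta(1+4\sqrt\eta).
\]
Such policies exist for every $\eta>0$, and for $\eta=0$ if $F$ has bounded support.
\end{theorem}

The height of the plateau is thus set by how reliably the judge rewards sharpness. A judge that prefers the narrower of two correct intervals $77\%$ of the time trains coverage of about $65\%$. To train $99\%$ coverage, it should do so about $50.5\%$ of the time. This choice needs no knowledge of $F$, so one judge calibrates every question. The guarantee concerns coverage, and does not say that the intervals are the shortest possible.

Larger groups have their own ceilings. Appendix~\ref{groups} shows that a stationary policy with atomless widths can reach $99\%$ coverage only if the group size is at least $100$ for rank-based advantages, or at least $51$ for GRPO.

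\section{Theory of the Tunnel}

Low coverage alone does not imply that information is lost. A policy could usually give narrow answers and occasionally reach far into the tails, further as the nominal level rises. This is what happens under the postulate of \citet{epstein2025}. Our main theorem rules it out.

\begin{theorem}\label{tunnel}
(Perception Tunnel) Let $F$ be continuous, with $m$ and $D$ as in \eqref{scale}, and let $J=[m-6D,m+6D]$. The following hold for every $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] Under every equilibrium, $X\subseteq J$ almost surely.
\item[(ii)] Every continuous distribution function that equals $F$ on $J$ has exactly the same equilibria as $F$.
\end{enumerate}
\end{theorem}

The theorem needs no assumption on shape or moments. Its content is that $J$ does not depend on $\alpha$. Extra width costs only $O(\alpha)$ relative to a miss, so one might expect the window to grow like $1/\alpha$. Instead, a request for $99.9999\%$ confidence stays in the same window as a request for $90\%$. For every belief with unbounded support, the quantile-of-quantiles estimator of \citet{epstein2025} is therefore inconsistent on a trained model at all sufficiently high levels.

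The proof studies an answer that reaches into the upper tail. Retracting it costs little, because the truth rarely falls there. In equilibrium it must then gain little, so few rivals can have slightly smaller widths. Each such answer thus marks a sparse stretch in the distribution of widths. A covering argument finds twelve units of disjoint sparse stretches for each unit of reach, and there is not enough room for them.

The mass outside $J$ is at most $1\%$. When the omitted region is separated from the rest of the belief, its mass can be anything below $1/2$.

\begin{theorem}\label{minority}
(Minority Scenarios Are Invisible) Let $0<p<1/2$ and $B=\bigl(1-\sqrt{p/(1-p)}\bigr)^{-2}$. For continuous distributions $F_0,F_1$ on $[0,1]$, define
\[
F^{(T)}(y)=(1-p)F_0(y)+pF_1(y-T),\qquad T\ge4B+9 .
\]
For every $\alpha\in(0,1)$, every equilibrium for $F^{(T)}$ has $X\subseteq[0,2B]$ almost surely, and the set of equilibria depends on neither $T$ nor $F_1$.
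\end{theorem}

For example, suppose the model assigns probability $80\%$ to $[0,1]$ and $20\%$ to $[T,T+1]$. At every nominal level its answers lie in $[0,8]$, and the equilibria for $T=25$ and $T=10^6$ are identical.

\begin{corollary}\label{labelfree}
(No Label-Free Repair) For every label-free procedure and every $\epsilon>0$, there are a continuous belief and a trained model on which the procedure has coverage below $\frac12+\epsilon$. Some label-free procedure has coverage at least $\frac12$ for every continuous belief and every trained model.
\end{corollary}

A guarantee above $1/2$ therefore needs something beyond the model's intervals. Labels, as in conformal calibration, are one option. Assumptions on the belief and a change of judge are others.

\section{Conclusion}

We showed that pairwise training with a proper interval score produces random intervals, a coverage plateau and a fixed window outside which the belief has no effect. Repeated queries cannot guarantee coverage above $1/2$, while randomizing the judge restores nominal coverage.

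These results establish a sufficient cause of the tunnel. They do not establish that it is the cause in any deployed model, and we ran no experiments. The analysis uses real-valued answers, whereas FermiEval rounds to integer exponents. The coverage ceiling holds for approximate equilibria, but Theorems~\ref{tunnel} and~\ref{minority} concern exact ones, and regularization toward a pretrained model may preserve some tail information. We leave open whether any interval of mass above $1/2$ can replace the $99\%$ interval in Theorem~\ref{tunnel}, with a larger constant.

\appendix
\section{Proofs and additional theory}\label{proofs}

\subsection{Preliminaries}

Put $\kappa=\frac{\alpha}{2(1-\alpha)}$ and $\gamma=\frac{\kappa}{1+\kappa}\in(0,1)$. For $x=[L,U]$ define
\[
\ell=L+\tfrac\alpha2(U-L),\qquad r=U-\tfrac\alpha2(U-L),\qquad v=r-\ell=(1-\alpha)(U-L).
\]
Any pair $\ell\le r$ determines an answer, and so does any pair $L\le r$. The coordinates are related by
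\begin{equation}\label{coords}
L=\ell-\kappa v,\qquad U=r+\kappa v,\qquad \kappa v=\gamma(r-L),\qquad \ell=(1-\gamma)L+\gamma r .
\end{equation}
Primes, tildes and subscripts on an answer carry over to its coordinates. We work with the rescaled score
\begin{equation}\label{score}
s(x,y)=\tfrac\alpha2W_\alpha(x,y)=\kappa v+\dist(y,x)=\max\{\ell-y,\ \kappa v,\ y-r\}.
\end{equation}
Convex combinations of the three terms give
\begin{equation}\label{growth}
s(x,y)\ge\gamma\max\{r-y,\ y-\ell\}.
\end{equation}
Formula \eqref{score} also shows that
\begin{equation}\label{outer}
\text{if $\ell<\ell'$ and $r>r'$, then $x$ beats $x'$ whenever $y\notin x$ or $s(x',y)>\kappa v$.}
\end{equation}

Given an equilibrium $\pi$, call $x$ \emph{optimal} if $K(x,\pi)=0$. Since $K(\pi,\pi)=0$, almost every answer drawn from $\pi$ is optimal. By \eqref{growth}, $K(x,\pi)\to-1$ as $\max\{r,-\ell\}\to\infty$. Hence the optimal answers form a bounded set, although this argument gives no bound uniform in $\alpha$.

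\begin{lemma}\label{ties}
(Ties) If $\pi$ is an $\eta$-equilibrium, then every answer $x$ satisfies
\[
\Pr\{s(X',Y)=s(x,Y)\}\le3\bigl(\eta-K(x,\pi)\bigr).
\]
In particular, $X$ and $X'$ tie with probability at most $3\eta$.
\end{lemma}

\begin{proof}
The terms in \eqref{score} have different slopes in $y$, and $F$ has no atoms. So almost surely, in a tie, the same term is the unique maximizer for both answers. Let $\tau_1,\tau_2,\tau_3$ be the probabilities of a tie in the first, second and third term.

Suppose $v>0$. Move $(\ell,r)$ by $\epsilon(-1,1)$, $\epsilon(-1,-2)$ or $\epsilon(2,1)$, and let $\epsilon\downarrow0$. Untied comparisons are eventually unchanged, so the limiting changes in $K(x,\pi)$ are
\[
\tau_1-\tau_2+\tau_3,\qquad \tau_1+\tau_2-\tau_3,\qquad -\tau_1+\tau_2+\tau_3 .
\]
Each is at most $\eta-K(x,\pi)$, and adding them proves the bound. If $v=0$, then $\tau_2=0$ and the first move suffices. Averaging over $x\sim\pi$ gives the last claim.
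\end{proof}

\begin{lemma}\label{local}
(Locality) Let $\pi$ be an equilibrium for $F$ with $-\rho\le\ell\le r\le\rho$ almost surely, and suppose $F([-d,d])>1/2$. Then:
\begin{enumerate}
\item[(a)] $\kappa v\le\rho+d$ almost surely.
\item[(b)] If $\Omega>2\rho+d$, then $\pi$ is an equilibrium for every continuous distribution function $\widetilde F$ that equals $F$ on $[-\Omega,\Omega]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|y|\le d$, almost every rival $x'$ has $s(x',y)\le\max\{\rho+d,\kappa v'\}$.

(a) Otherwise, for every $\epsilon>0$ there is an optimal $x$ with $\kappa v>\rho+d$ and $\pi(v'>v)\le\epsilon$. By Lemma~\ref{ties} it almost never ties. It therefore loses almost surely on the event $\{|Y|\le d,\ v'\le v\}$. For small $\epsilon$ this event has probability above $1/2$, a contradiction.

(b) Let $\rho_1=\Omega-\rho-d>\rho$. Given any $x$, project $\ell$ and $r$ onto $[-\rho_1,\rho_1]$. This does not increase $v$. If it increases another term in \eqref{score}, the new term is still strictly below the same term of almost every rival. So the projection worsens no comparison, and it suffices to consider $x$ with $|\ell|,|r|\le\rho_1$.

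If $\kappa v>\rho+d$, then by (a) $x$ loses whenever $|Y|\le d$, and its margin under $\widetilde F$ is negative. Otherwise $x$ and almost every rival lie in $[-\Omega,\Omega]$. Their score difference is constant on each of the two half-lines outside this window. The margin of $x$ is then the same under $\widetilde F$ as under $F$.
\end{proof}

\begin{lemma}\label{retract}
(Retraction) Let $\pi$ be an equilibrium and let $x$ be optimal. Let $\tilde x$ be an answer with $\tilde r=u=r-t$ and $L-t\le\tilde L\le L$, where $t\ge0$. Then
\begin{align*}
\Pr\{s(\tilde x,Y)<s(X',Y)<s(x,Y)\}
&\le\Pr\{Y>u,\ s(x,Y)\le s(X',Y)\le Y-u\}\\
&\le(1-F(u))\,\pi(r'\ge u).
\end{align*}
\end{lemma}

\begin{proof}
On the first event, replacing $x$ by $\tilde x$ raises the margin by $2$. By \eqref{coords}, $\tilde\ell\le\ell$ and $\tilde v\le v$. Hence $s(\tilde x,Y)>s(x,Y)$ forces $s(\tilde x,Y)=Y-u>0$. The replacement can therefore lower the margin only on the second event, and by at most $2$. The first inequality follows from $K(\tilde x,\pi)\le0=K(x,\pi)$. The second follows from $Y-r'\le s(X',Y)$ and independence.
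\end{proof}

\subsection{Proof of Theorem~\ref{tunnel}}

We first isolate the covering argument. It must handle answers of arbitrarily small total probability, so it proceeds through successive doublings of that probability.

\begin{lemma}\label{sweep}
(Sweeping) Let $\mu$ be a finite measure on a space $\mathcal A$. Let $r:\mathcal A\to[q,\infty)$ and $Z:\mathcal A\to\mathbb R$ be measurable, and suppose the image $\nu$ of $\mu$ under $Z$ has no atoms. Put $S(u)=\mu(r\ge u)$. For $q\le u\le r(x)$, define the \emph{trail}
\[
C(x,u)=\bigl[Z(x)-(r(x)-u),\ Z(x)\bigr].
\]
Suppose all trails lie in one interval of length $\Lambda$ and satisfy $\nu(C(x,u))\le S(u)/(8N)$, where $N$ is a positive integer. Then $N(b-q)\le\Lambda$ whenever $S(b)>0$.
\end{lemma}

\begin{proof}
\emph{Stages.} Assume $b>q$ and set $u_0=b$. While $u_{k-1}>q$, put
\[
S_k=S(u_{k-1}),\qquad u_k=\inf\{u\ge q:S(u)\le2S_k\}.
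\]
If $u_k>q$, left-continuity of $S$ gives $S_{k+1}\ge2S_k$. So the $u_k$ decrease strictly and reach $q$ in finitely many steps. Letting $u\downarrow u_k$ and using that $\nu$ has no atoms, we obtain
\begin{equation}\label{trailmass}
\nu(C(x,u_k))\le\frac{S_k}{4N}\qquad\text{whenever }r(x)\ge u_{k-1}.
\end{equation}
Call these the trails of stage $k$. Each has length at least $t_k=u_{k-1}-u_k$.

\emph{Construction.} We grow a set, initially empty. After stage $k$ it is a union of exactly $N$ disjoint closed intervals. Each interval has a \emph{leader} $x$, whose stage-$k$ trail lies in the interval and shares its left endpoint.

At stage $k$, first lengthen each leader's trail from $C(x,u_{k-1})$ to $C(x,u_k)$. Every interval extends to the left by $t_k$. Merge intervals that now meet. A merged interval keeps the leader of its leftmost part, and the other leaders retire. Each resulting interval has, at its left end, a piece of length $t_k$ that was not in the previous set. Next, while there are fewer than $N$ intervals, add a stage-$k$ trail $C(x,u_k)$ disjoint from the current set, with leader $x$.

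If these additions are possible, stage $k$ increases the total length by at least $Nt_k$. Summing over $k$ then gives $N(b-q)\le\Lambda$.

\emph{A disjoint trail exists.} During stage $k$, the current set is a union of at most $2N$ trails of stage $k$ and at most $N$ retired trails from each stage $j<k$. By \eqref{trailmass}, its $\nu$-mass is at most
\[
\frac{S_k}{2}+\sum_{j<k}\frac{S_j}{4}\le\frac{3S_k}{4}.
\]
Suppose a stage-$k$ trail $C(x,u_k)$ meets the current set. Then either $Z(x)$ belongs to the set, or the trail contains the right endpoint $e$ of one of its intervals. For fixed $e$, the values $Z(x)$ of the second kind lie in the union of the nested intervals $[e,Z(x)]\subseteq C(x,u_k)$. This union has $\nu$-mass at most $S_k/(4N)$. There are fewer than $N$ endpoints, so all excluded values of $Z$ lie in a set of $\nu$-mass strictly below $S_k$. Since $\mu(r\ge u_{k-1})=S_k$, some $x$ is not excluded.
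\end{proof}

\begin{proof}[Proof of Theorem~\ref{tunnel}]
Translate so that $m=0$, and fix an equilibrium $\pi$. Let $\rho<\infty$ be the essential supremum of $\max\{r,-\ell\}$. We claim that
\begin{equation}\label{radius}
\rho\le\tfrac73D.
\end{equation}
We may assume $\rho>D$ and, by reflection, that $\rho$ is the essential supremum of $r$. Let $\mathcal A$ be the set of optimal answers with $D\le r\le\rho$, $\ell\ge-\rho$ and $\kappa v\le\rho+D$. Let $\mu$ be the restriction of $\pi$ to $\mathcal A$. By Lemma~\ref{local}(a), $S(u)=\mu(r\ge u)$ equals $\pi(r\ge u)$ for $u\ge D$.

\emph{Two types.} An answer with $r\ge D$ has type $0$ if $L<0$ and type $1$ if $L\ge0$. Put
\[
\sigma(x)=s(x,0)=\kappa v+L_+=\max\{\ell,\kappa v\}.
\]
For type $0$, we have $s(x,y)=\sigma(x)$ on $0\le y\le D$. For type $1$, we have $s(x,y)=\sigma(x)-y$ on $y\le0$. Thus, for each type, there is an event of probability at least $0.495$ on which the judge orders answers of that type by $\sigma$.

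\emph{Retracting an answer.} For $x\in\mathcal A$ and $0\le t\le r-D$, define $x_t$ by
\[
r_t=r-t,\qquad L_t=\begin{cases}L&\text{for type }0,\\ (L-t)_+&\text{for type }1.\end{cases}
\]
This is an answer of the same type, it satisfies the conditions of Lemma~\ref{retract}, and $v_t\le v\le2\rho$. Define the strictly increasing function
\[
\Gamma(\sigma)=\sigma+\min\{\sigma/\kappa,\ 2\rho\}.
\]
While $L_t>0$, the value $\sigma(x_t)$ falls at rate $1$, so $\Gamma(\sigma(x_t))$ falls at rate at least $1$. Once $L_t\le0$, we have $\Gamma(\sigma(x_t))=(1+\kappa)v_t=r_t-L_t$, which falls at rate $1$. Since $\sigma(x)\le\rho+D$,
\begin{equation}\label{speed}
0\le\Gamma(\sigma(x_t))\le\Gamma(\sigma(x))-t,\qquad \Gamma(\sigma(x))\le3\rho+D .
\end{equation}

\emph{Applying the sweeping lemma.} Let $Z(x)=\Gamma(\sigma(x))$ for type $0$ and $Z(x)=\Gamma(\sigma(x))+3\rho+D$ for type $1$. The image $\nu$ of $\mu$ has no atoms, because an atom would give ties with positive probability, contrary to Lemma~\ref{ties}. Take $q=D$. By \eqref{speed}, all trails lie in $[0,6\rho+2D]$, and the two types use its two halves.

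Suppose $x'\in\mathcal A$ and $Z(x')$ is interior to $C(x,u)$. Then $x'$ has the type of $x$, and \eqref{speed} gives $\sigma(x_{r-u})<\sigma(x')<\sigma(x)$. Lemma~\ref{retract} therefore yields
\[
0.495\,\nu(C(x,u))\le(1-F(u))\,S(u)\le0.005\,S(u).
\]
So $\nu(C(x,u))\le S(u)/99$, and Lemma~\ref{sweep} applies with $N=12$. Letting $b\uparrow\rho$ gives $12(\rho-D)\le6\rho+2D$, which is \eqref{radius}.

\emph{Conclusion.} By \eqref{coords} and Lemma~\ref{local}(a), almost surely $|L|,|U|\le2\rho+D<6D$. This proves (i). If $\widetilde F=F$ on $J$, Lemma~\ref{local}(b) with $\Omega=6D$ shows that $\pi$ is an equilibrium for $\widetilde F$. The same $m$ and $D$ are valid for $\widetilde F$, so the converse holds too. This proves (ii).
\end{proof}

The constants improve for specific beliefs. For the standard normal, the same proof works with $D=3$ and $N=46$ and gives $\rho\le3.6$. Since $|L|,|U|\le(1+2\kappa)\rho$, equilibrium answers then lie within $3.6/(1-\alpha)$ of the median.

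\subsection{Proof of Theorem~\ref{plateau}}

\begin{proof}
An atom of an equilibrium would tie with itself, contrary to Lemma~\ref{ties}.

\emph{Upper bound.} Let $\pi$ be an $\eta$-equilibrium and fix $h\in(0,1)$. Call a draw \emph{wide} if it is among the widest fraction $h$, breaking equal widths by independent randomization, and \emph{narrow} otherwise. Let $M=\sgn(s(X',Y)-s(X,Y))$. Comparisons between two narrow draws cancel by antisymmetry, so
\[
\eta\ge\E\bigl[M\,\one\{X\text{ narrow}\}\bigr]=\E\bigl[M\,\one\{X\text{ narrow},\ X'\text{ wide}\}\bigr].
\]
If $X$ is narrow, $X'$ is wide and $Y\in X$, then $M\ge0$. So on the last event $M\ge2\cdot\one\{Y\in X\}-1-\one\{M=0\}$. By independence and Lemma~\ref{ties},
\[
4\eta\ge h\,\E\bigl[(2\cdot\one\{Y\in X\}-1)\,\one\{X\text{ narrow}\}\bigr]\ge h\,(2\cov(\pi)-1-h).
\]
If $\eta=0$, let $h\downarrow0$. If $0<\eta<1/4$, take $h=2\sqrt\eta$. For larger $\eta$ the claim is trivial.

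\emph{Lower bound.} Let $\pi$ be an equilibrium, and let $x$ have $(\ell,r)=(m-3D,m+3D)$. By \eqref{radius} and \eqref{outer}, $x$ beats $X$ whenever $\dist(Y,X)>6\kappa D$. This event therefore has probability at most $1/2$. Also $\Pr\{0<\dist(Y,X)\le6\kappa D\}\le2\omega(6\kappa D)$, and $6\kappa=3\alpha/(1-\alpha)$.

\emph{Existence.} By Theorem~\ref{tunnel}(ii), we may assume that $F$ is supported in some $[-A,A]$. Let $\mathcal X$ be the compact set of answers contained in $[-A-1,A+1]$. Call a policy on $\mathcal X$ \emph{smooth} if it has a density in $(L,U)$. For fixed $x'$ and $y$, the answers that tie with $x'$ lie on three lines. So for smooth $\nu$, dominated convergence shows that $K(\nu,x')$ is continuous in $x'$.

The sets $\{\pi:K(\nu,\pi)\le0\}$, for smooth $\nu$, are thus closed in the weakly compact space of policies on $\mathcal X$. Any finitely many of them intersect, by the minimax theorem for the antisymmetric matrix $(K(\nu_i,\nu_j))$. Hence some $\pi$ belongs to all of them.

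Let $x\subseteq[-A,A]$. If $L<U$, let $\nu_\epsilon$ be uniform on the disc of radius $\epsilon$ around $(L,U)$. If $L=U$, let $\nu_\epsilon$ be the law of $[L+\epsilon\xi_1,\ L+\epsilon\xi_1+\epsilon^2\xi_2]$, with $(\xi_1,\xi_2)$ uniform on $[-1,1]\times[0,1]$. As $\epsilon\downarrow0$, untied comparisons are preserved, and almost every tie is broken each way with limiting probability $1/2$. So $K(x,\pi)=\lim K(\nu_\epsilon,\pi)\le0$. For any other answer, projecting $L$ and $U$ onto $[-A,A]$ increases neither the width nor the distance to $Y$. Its margin is therefore also at most $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{judge}}

\begin{proof}
Put $\lambda=1/\beta-1\in(0,1]$. Let $M$ be the margin of $X$ over $X'$, averaged over the judge's coin. When both answers cover $Y$, the narrower has margin $\lambda$. As $A\to\infty$, the margin of $[-A,A]$ against $\pi$ tends to $1-(1+\lambda)\cov(\pi)$. This is at most $\eta$, which gives the lower bound.

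Up to null events there are three kinds of tie: both answers lie above $Y$ with equal $L$, both cover $Y$ with equal width, or both lie below $Y$ with equal $U$. Apply the three moves of Lemma~\ref{ties} to $(L,U)$. The same calculation gives $\tau_1+\lambda\tau_2+\tau_3\le3(\eta-K(x,\pi))$. For $X$ narrow and $X'$ wide,
\[
M\ge(1+\lambda)\one\{Y\in X\}-1-\lambda\,\one\{\text{tie of the second kind}\}.
\]
As in the previous proof, $4\eta\ge h\bigl((1+\lambda)\cov(\pi)-1-h\bigr)$. The same choice of $h$ gives the upper bound.

For bounded support, the existence argument above applies unchanged. Ties again lie on finitely many lines, the perturbations again break them evenly, and projection almost surely preserves whether an answer covers $Y$. For general $F$, condition on a bounded interval of mass at least $1-\eta/2$. This changes every margin by at most $\eta$, so an equilibrium for the conditioned belief is an $\eta$-equilibrium for $F$.
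\end{proof}

\subsection{Proofs of Theorem~\ref{minority} and Corollary~\ref{labelfree}}

\begin{lemma}\label{dominated}
(Domination) Let $\pi$ be an equilibrium. For $\pi$-almost every $x$, there is no $\tilde x$ with $s(\tilde x,Y)\le s(x,Y)$ almost surely and strict inequality with positive probability.
\end{lemma}

\begin{proof}
Under any law on $\mathbb R$, almost every point $z$ is such that $(z-\epsilon,z]$ has positive mass for all $\epsilon>0$. Apply this to the law of $s(X',y)$ for each $y$. By Fubini's theorem, for almost every $x$, the point $z=s(x,y)$ has this property for $F$-almost every $y$. For such an optimal $x$, an answer $\tilde x$ as in the statement would have $K(\tilde x,\pi)>K(x,\pi)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{minority}]
Put $\theta=p/(1-p)$ and $\delta=1-\sqrt\theta$, so that $B=\delta^{-2}$. Fix an equilibrium $\pi$.

\emph{Step 1: dominated answers.} Almost surely $X\subseteq[0,T+1]$. Otherwise projecting the endpoints onto this interval would strictly lower the score on the support of $F^{(T)}$, contrary to Lemma~\ref{dominated}. If $L\ge0$ and $r\le T/4$, then $U\le2r<T$, so $s(x,y)=y-r$ for $y\ge T$. If also $L>1$, lowering $L$ to $1$ with $r$ fixed preserves those scores and strictly lowers the score $\ell-y$ on $[0,1]$. So almost every answer with $r\le T/4$ has $0\le L\le1$.

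\emph{Step 2: no answers with $B<r\le T/4$.} Let $\mathcal A$ be the set of optimal answers with $1\le r\le T/4$ and $0\le L\le1$, and let $\mu$ be the restriction of $\pi$ to $\mathcal A$. We may assume $\mu\ne0$. Let $b$ be the essential supremum of $r$ under $\mu$, and remove the null set where $r>b$.

For $x\in\mathcal A$ and $0\le t\le r-1$, define $x_t$ by $r_t=r-t$ and $L_t=L-\delta t$. For $y\in[0,1]$,
\[
s(x_t,y)=\gamma\bigl(r-L-(1-\delta)t\bigr)+(L-\delta t-y)_+ .
\]
This always falls at rate at least $(1-\delta)\gamma$. When it exceeds $\gamma b$, the second summand is positive, so it falls at rate at least $\delta$. Define
\[
Z_y(x)=\frac{\min\{s(x,y),\gamma b\}}{(1-\delta)\gamma}+\frac{(s(x,y)-\gamma b)_+}{\delta},
\qquad \Lambda=\frac b{1-\delta}+\frac1\delta .
\]
Then $Z_y$ is a strictly increasing function of the score, $0\le Z_y(x_t)\le Z_y(x)-t$, and $Z_y(x)\le\Lambda$. For $u=r-t$, put
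\[
g_y(x,u)=\mu\{x':Z_y(x)-t<Z_y(x')<Z_y(x)\}.
\]

Apply the first inequality of Lemma~\ref{retract} with $\tilde x=x_t$. Its left side is at least $(1-p)\int g_y(x,u)\,dF_0(y)$. On the event on its right side, almost surely $Y\ge T$ and $s(X',Y)\ge Y-r\ge3T/4$. Step 1 gives $\ell'-Y\le1$ and $\kappa v'\le(T+1)/2<3T/4$. So $s(X',Y)=Y-r'$, and hence $u\le r'\le r$. We conclude that
\[
\int g_y(x,u)\,dF_0(y)\le\theta\,\mu(u\le r'\le r).
\]
For any $c>0$, Jensen's inequality gives
\begin{equation}\label{jensen}
e^{-c\theta\mu(u\le r'\le r)}\le\int e^{-c\,g_y(x,u)}\,dF_0(y).
\end{equation}

Integrate \eqref{jensen} over $u\in[1,r(x)]$ and then over $x$ with respect to $\mu$. By Lemma~\ref{ties}, $r$ has no atoms under $\mu$, since equal values of $r$ tie when $Y\ge T$. With $S(u)=\mu(r\ge u)$, the probability integral transform turns the left side into
\[
\int_1^b\!\int_0^{S(u)}e^{-c\theta a}\,da\,du=\int_1^b\frac{1-e^{-c\theta S(u)}}{c\theta}\,du .
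\]
On the right side, fix $y$ and substitute $z=Z_y(x)-(r-u)\in[0,Z_y(x)]$. By Lemma~\ref{ties}, $Z_y$ has no atoms for $F_0$-almost every $y$. For such $y$ the integral is at most
\[
\int_0^\Lambda\!\int_{\{Z_y(x)\ge z\}}e^{-c\,\mu\{x':\,z<Z_y(x')<Z_y(x)\}}\,d\mu(x)\,dz\le\frac\Lambda c .
\]
Multiply by $c\theta$ and let $c\to\infty$. Since $S(u)>0$ for $u<b$, we get
\[
b-1\le\theta\Lambda=(1-\delta)b+\theta/\delta .
\]
Thus $b\le(\delta+\theta)/\delta^2\le B$.

\emph{Step 3: no answers with $r>T/4$.} Let $\mathcal E=\{r>T/4\}$ and suppose $\pi(\mathcal E)>0$. By Step 2, almost every answer outside $\mathcal E$ has $r\le B$. Let $x^*$ have $L=0$ and $r=B+1<T/4$. For $y\in[0,1]$ and $x\in\mathcal E$, inequality \eqref{growth} gives
\[
s(x,y)\ge\gamma(T/4-1)>\gamma(B+1)=s(x^*,y).
\]
For $y\ge T$, the answer $x^*$ has score $y-B-1$ and beats almost every answer outside $\mathcal E$. Hence $K(x^*,x')\ge1-2p$ for $x'\in\mathcal E$, and $K(x^*,x')\ge K(x,x')$ for all $x\in\mathcal E$ and almost every $x'\notin\mathcal E$.

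Let $\pi_{\mathcal E}$ be $\pi$ conditioned on $\mathcal E$. Both $K(\pi_{\mathcal E},\pi)$ and $K(\pi_{\mathcal E},\pi_{\mathcal E})$ vanish, so $\int_{\mathcal E^c}K(\pi_{\mathcal E},x')\,d\pi(x')=0$. It follows that $K(x^*,\pi)\ge(1-2p)\pi(\mathcal E)>0$, a contradiction.

Almost surely, then, $0\le L\le\ell\le r\le B$ and $U\le2B$. All the beliefs $F^{(T)}$ with given $p$ and $F_0$ agree on $[-2B-2,2B+2]$. By Lemma~\ref{local}(b) with $\rho=B$ and $d=1$, an equilibrium for one of them is an equilibrium for all.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{labelfree}]
Choose $p\in(0,1/2)$ with $1-p<\frac12+\epsilon$, and let $F_0,F_1$ be uniform. By Theorems~\ref{plateau} and~\ref{minority}, a single family $(\pi_\alpha)$ is a trained model for every $F^{(T)}$. On this input the procedure returns a bounded random interval whose law does not depend on $T$. The probability that it meets $[T,T+1]$ tends to $0$ as $T\to\infty$. Its coverage is therefore below $\frac12+\epsilon$ for large $T$.

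For the converse, fix any $\alpha$. Return the answer whose coordinates are the essential infimum of $\ell$ and the essential supremum of $r$ under $\pi_\alpha$. If both coordinates are moved outward by $t>0$, then by \eqref{outer} the resulting answer wins whenever it misses $Y$. So it misses with probability at most $1/2$. Let $t\downarrow0$.
\end{proof}

\subsection{Larger Groups}\label{groups}

Suppose $n\ge2$ independent answers from $\pi$ are scored against the same $Y$. A \emph{rank rule} gives advantage $a_j$ to the $j$th best answer, where $a_1\ge\dots\ge a_n$ sum to zero and are not all zero. Ties are broken at random. GRPO gives each answer its negated score, standardized within the group to mean $0$ and variance $1$, or $0$ if all scores agree. Call $\pi$ \emph{stationary} if almost every answer has expected advantage zero.

\begin{proposition}
(Group-Size Ceilings) For every $\alpha$, a stationary policy whose widths have no atoms has coverage at most $1-\frac1n$ under a rank rule, and at most $1-\frac1{2(n-1)}$ under GRPO.
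\end{proposition}

\begin{proof}
Condition the first answer to be among the widest fraction $h$, and let $h\downarrow0$. Its expected advantage remains zero, and with probability tending to $1$ it is strictly the widest in its group. Advantages are bounded, so the complementary event is negligible. Let $i$ be the number of rivals that miss, so that $\E i=(n-1)(1-\cov(\pi))$. The widest answer loses to every rival that covers, so its rank is at best $n-i$. We use $i(n-i)\ge n-1$ for $1\le i\le n-1$.

Under a rank rule, $(n-i)(a_{n-i}-a_n)\le\sum_j(a_j-a_n)=n|a_n|$. Hence $a_{n-i}\le|a_n|\bigl(\frac{ni}{n-1}-1\bigr)$ for $i\ge1$, and this also holds for $i=0$. Taking expectations gives $n(1-\cov(\pi))\ge1$.

Under GRPO with $i\ge1$, Cantelli's inequality bounds the advantage by $\sqrt{i/(n-i)}\le i/\sqrt{n-1}$. If $i=0$, the advantage is the smallest standardized value $z_{\min}$. Averaging $(z_{\max}-z_j)(z_j-z_{\min})\ge0$ over $j$ gives $z_{\max}|z_{\min}|\ge1$, and Cantelli's inequality gives $z_{\max}\le\sqrt{n-1}$. So $z_{\min}\le-1/\sqrt{n-1}$. In both cases the advantage is at most $(2i-1)/\sqrt{n-1}$, and taking expectations gives $\E i\ge1/2$.
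\end{proof}

\end{document}
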